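\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\allowdisplaybreaks

\begin{document}
\title{One Condition per Link: Exact Capacity of $K$-user Gaussian Interference Channels with Very Strong Links at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $K$-user Gaussian Interference Channel (GIC) with all SNRs equal to $P$, decoding every interferer at its full rate takes interference-to-noise ratios (INRs) of order $P^K$. We show that, for every fixed matrix of nonzero real cross coefficients, if each INR grows as a power of $P$ greater than $2$, then the capacity region is exactly the interference-free region for all large $P$. The exponent $2$ cannot be lowered. More generally, suppose that some links satisfy the known noisy interference conditions and leave each user an SINR of at least one. We obtain the exact sum capacity at high SNR if each remaining link satisfies its own single-link decoding condition with any positive margin in the exponent. When the noisy interference conditions are strict, the single-link conditions are necessary at every SNR. For almost all coefficients, the achievability result extends to channels with jointly decoded links. The SNR from which these results hold must depend on the coefficients. For three users with cross gains within a factor of two of each other, the INR that makes all such channels interference-free is $\Theta(P^{5/2})$. For $K\ge4$, its order lies between $P^{K-1}$ and $P^{K-1/(K-1)}$.
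\end{abstract}

\section{Introduction}
Very strong interference does not reduce the capacity region of the 2-user Gaussian Interference Channel (GIC) \cite{Car75}. If both signal-to-noise ratios (SNRs) are $P$, this happens once the interference-to-noise ratios (INRs) reach $P(1+P)$. The 2-user capacity region is also known under strong interference \cite{Sat81,HK81}, and the sum capacity is known under noisy interference \cite{SKC09,AV09,MK09}.

For the general $K$-user GIC, Chaluvadi, Madhuri and Bhashyam \cite{CMB19} gave conditions under which a simple Han-Kobayashi (S-HK) scheme achieves sum capacity. In such a scheme, each interferer is either treated as noise or decoded. Their first result has two kinds of conditions. The links treated as noise satisfy the noisy interference conditions of \cite{Sha08}. The decoded links satisfy one multiple access channel (MAC) constraint for each subset of the interferers at a receiver. The MAC constraints become severe as the network grows. When all interference is decoded, they require INRs of order $P^K$.

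For special gains, it is enough to decode the sum of the interferers. Lattice codes make the symmetric $K$-user GIC interference-free when the INR is at least $(1+P)^2$ \cite{SJVJ08}. For three users, they come within half a bit of the interference-free rates if $h_{12}h_{23}h_{31}/(h_{21}h_{32}h_{13})$ is rational, under conditions that depend on its numerator and denominator \cite{SJVJS08}. Further results for symmetric and many-to-one channels are in \cite{JV08,OEN12,BPT10,ZG14}, and decoding of the combined interference in deterministic channels is studied in \cite{BE10}. For almost all gains, interference alignment \cite{CJ08,MGMK14} gives the degrees of freedom, which determine the sum capacity only up to $o(\log P)$. The degrees of freedom are also sensitive to the arithmetic nature of the gains \cite{EO09}. We know of no earlier exact capacity result that uses alignment in a fully connected GIC with arbitrary coefficients.

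In this paper, we show that only the single-link constraints matter at high SNR. We fix arbitrary real coefficients and exponents, and let the powers and gains scale with these exponents. Our results are as follows.
\begin{itemize}
\item Suppose that some links satisfy their single-link decoding conditions with a positive margin in the exponent. At high SNR, the S-HK rates of the channel without these links are achievable with no loss (Theorem \ref{thm:main}). This holds for all coefficients if the other cross links are treated as noise, and for almost all coefficients if some of them are decoded.
\item Under the noisy interference conditions of \cite{CMB19}, with each signal-to-interference-plus-noise ratio (SINR) at least one, this gives the exact sum capacity. If the noisy interference conditions are strict, the single-link conditions are necessary (Theorem \ref{thm:sum}). In particular, the very strong interference exponent is $2$ for every $K$ and every matrix of nonzero coefficients (Corollary \ref{cor:box}).
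\item Conditions that hold uniformly over all gains of comparable size need a larger exponent. It is exactly $5/2$ for $K=3$, and it lies between $K-1$ and $K-1/(K-1)$ for $K\ge4$ (Theorem \ref{thm:uniform}).
\end{itemize}
The capacity formulas hold with equality at every SNR above a finite threshold. We do not estimate this threshold in Theorems \ref{thm:main} and \ref{thm:sum}.

\section{Channel model and the reduced channel}
We use the real $K$-user GIC in standard form,
\begin{equation}
y_i=\sum_{j=1}^K h_{ij}x_j+z_i,\qquad h_{ii}=1,\qquad i\in[K]=\{1,\dots,K\},
\end{equation}
with $z_i\sim\mathcal N(0,1)$ and average power constraints $P_j>0$. All terminals know the gains, and logarithms are natural. The capacity region is $\mathcal C$ and the sum capacity is $C_{sum}$. The channel is \emph{interference-free} if $\mathcal C=\prod_j[0,\frac12\log(1+P_j)]$.

At each receiver $i$, we partition $[K]$ into three sets. The users in $M(i)$, which contains $i$, are decoded jointly. The users in $I(i)$ are treated as noise. The users in $V(i)$ are the very strong interferers that we want to remove. Links with zero gain are placed in $I(i)$. Let
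\[
N_i=1+\sum_{j\in I(i)}h_{ij}^2P_j,\qquad T_i=N_i+\sum_{j\in M(i)}h_{ij}^2P_j .
\]
The \emph{reduced channel} is obtained by setting $h_{ij}=0$ for all $i$ and $j\in V(i)$. Its capacity region $\mathcal C_0$ contains $\mathcal C$, since each of its receivers can simulate the missing interference. On the reduced channel, the S-HK scheme defined by $\{I(i)\}$ achieves the region $\mathcal R_0$ of nonnegative rate vectors satisfying
\begin{equation}
\sum_{j\in J}R_j\le C_i(J)\triangleq\frac12\log\Big(1+\frac{\sum_{j\in J}h_{ij}^2P_j}{N_i}\Big),\qquad \forall i,\ \forall J\subseteq M(i). \label{eq:R0}
\end{equation}

For the high SNR results, we fix the partitions and consider the family of channels
\begin{equation}
P_j=\gamma_j\rho^{2p_j},\qquad h_{ij}=g_{ij}\rho^{b_{ij}},\qquad \rho>1. \label{eq:family}
\end{equation}
Here $\gamma_j>0$, $p_j$, $g_{ij}$ and $b_{ij}$ are fixed real numbers, with $g_{ii}=1$ and $b_{ii}=0$. We call the $g_{ij}$ \emph{coefficients}. Let $\mathbb F$ be the field generated over $\mathbb Q$ by $\{g_{kl}:k\in[K],\ l\in V(k)\}$. The family is \emph{admissible} if, for each $i$, the numbers $g_{ij}$, $j\in M(i)$, are linearly independent over $\mathbb F$. If $M(i)=\{i\}$ for all $i$, then every family is admissible. In general, a family is admissible whenever its cross coefficients are algebraically independent, and hence for Lebesgue almost all coefficients.

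\section{Capacity Results}
We begin with a coding lemma that holds for any single channel. It shows that constellations which come within $\delta$ of the desired rates can be used to achieve these rates exactly. The loss $\delta$ is paid for by the strength of the interference.

\begin{lemma}\label{lem:coding}
Let $R\in\mathcal R_0$, $\delta\ge0$ and $\lambda=16\exp(2K(\delta+2K^2))$. Let $a_1,\dots,a_K$ be independent real random variables with finite supports, and let $(a'_j)$ be an independent copy of $(a_j)$. Define
\[
s_i=\sum_{j\in V(i)}h_{ij}a_j,\qquad
\kappa_{i,J}=\E\exp\Big(-\frac{1}{4N_i}\Big[\sum_{j\in J}h_{ij}(a_j-a'_j)\Big]^2\Big).
\]
Then $R\in\mathcal C$ if the following conditions hold for all $i$.
\begin{enumerate}
\item[(i)] For every nonempty $J\subseteq M(i)$,
$\ 1+\log\kappa_{i,J}+\sum_{j\in J}\big[R_j+\frac12\log(1+\E a_j^2/P_j)\big]\le\delta$.
\item[(ii)] Distinct values of $s_i$ are at least $\lambda\sqrt{T_i}$ apart, and $|h_{ij}|\sqrt{P_j}\ge\lambda\sqrt{T_i}$ for all $j\in V(i)$.
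\end{enumerate}
\end{lemma}
\begin{proof}
We describe the scheme here and analyze it in Appendix \ref{app:coding}. Take $x_j\sim\mathcal N(0,P_j)$ independent of $a_j$, and put $w_j=x_j-a_j$. Transmitter $j$ uses a superposition code. Its cloud centers consist of $w_j$ and some linear checks on $a_j$, and they carry a rate of at most $\delta+2K^2$. Receiver $i$ decodes only the cloud centers of the users in $V(i)$. After it subtracts the $w_j$, the remaining very strong interference is $s_i$, which it recovers with the help of the checks. The inputs $x_j$ are exactly Gaussian, so no rate is lost.
\end{proof}

Our main achievability result follows by constructing suitable constellations.

\begin{theorem}\label{thm:main}
For every admissible family (\ref{eq:family}) and every $\epsilon>0$, there is a $\rho_0$ with the following property. If $\rho\ge\rho_0$, then $\mathcal C$ contains every $R\in\mathcal R_0$ such that
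\begin{equation}
R_j\le\frac12\log\frac{h_{ij}^2P_j}{T_i}-\epsilon\log\rho,\qquad \forall i,\ \forall j\in V(i). \label{eq:link}
\end{equation}
\end{theorem}
\begin{proof}
In Appendix \ref{app:const}, we construct $a_1,\dots,a_K$ that satisfy (i) with $\delta$ an arbitrarily small multiple of $\log\rho$, and for which distinct values of $s_i$ are more than $\rho^{\epsilon/2}\sqrt{T_i}$ apart. Lemma \ref{lem:coding} then applies.
\end{proof}

Every $R\in\mathcal R_0$ has $R_j\le\frac12\log(1+P_j/N_j)$. Hence, Theorem \ref{thm:main} has the following consequence.

\begin{corollary}\label{cor:delete}
Consider an admissible family. Suppose that, for some $\epsilon>0$ and all large $\rho$, we have $h_{ij}^2P_j\ge\rho^{\epsilon}T_i(1+P_j/N_j)$ for all $i$ and $j\in V(i)$. Then $\mathcal R_0\subseteq\mathcal C\subseteq\mathcal C_0$ for all large $\rho$. For these $\rho$, if the S-HK scheme achieves the sum capacity (respectively, the capacity region) of the reduced channel, then the original channel has the same sum capacity (respectively, capacity region).
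\end{corollary}

Next, we take $M(i)=\{i\}$ for all $i$, so that $T_i=N_i+P_i$. The \emph{noisy interference conditions} of \cite[Thm.~1]{CMB19} ask for $\theta_1,\dots,\theta_K\in(0,1)$ such that, with $\sigma_j=N_j/\theta_j$,
\begin{align}
\sum_{i:\,j\in I(i)}\frac{h_{ij}^2(P_j+\sigma_j^2)}{N_i-\theta_i^2}&\le1,\qquad\forall j, \label{eq:noisy1}\\
\sum_{j\in I(i)}h_{ij}^2\sigma_j^2&\le1-\theta_i^2,\qquad\forall i. \label{eq:noisy2}
\end{align}
It is shown there that these conditions give
\begin{equation}
C_{sum}=\sum_{i=1}^K R_i^*,\qquad R_i^*\triangleq\frac12\log\Big(1+\frac{P_i}{N_i}\Big), \label{eq:sumcap}
\end{equation}
provided that the MAC conditions
\begin{equation}
\prod_{j\in J}\Big(1+\frac{P_j}{N_j}\Big)\le1+\frac{\sum_{j\in J}h_{ij}^2P_j}{T_i},\qquad\forall i,\ \forall J\subseteq V(i), \label{eq:mac}
\end{equation}
also hold. For $J=\{j\}$, condition (\ref{eq:mac}) reads $h_{ij}^2N_j\ge T_i$. The next theorem shows that these single-link conditions decide whether (\ref{eq:sumcap}) holds, up to an arbitrarily small margin in the exponent.

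\begin{theorem}\label{thm:sum}
Let $M(i)=\{i\}$ for all $i$.
\begin{enumerate}
\item[(a)] For every family (\ref{eq:family}) and every $\epsilon>0$, there is a $\rho_0$ with the following property. If $\rho\ge\rho_0$, conditions (\ref{eq:noisy1}) and (\ref{eq:noisy2}) hold, $P_j\ge N_j$ for all $j$, and
\begin{equation}
h_{ij}^2N_j\ge\rho^\epsilon\,T_i,\qquad\forall i,\ \forall j\in V(i), \label{eq:single}
\end{equation}
then the sum capacity is given by (\ref{eq:sumcap}).
\item[(b)] Consider any channel, at any SNR, that satisfies (\ref{eq:noisy2}) and satisfies (\ref{eq:noisy1}) with strict inequalities. If (\ref{eq:sumcap}) holds, then $h_{ij}^2N_j\ge T_i$ for all $i$ and $j\in V(i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(Achievability) The family is admissible and $R^*\in\mathcal R_0$. From $P_j\ge N_j$ and (\ref{eq:single}),
\[
R_j^*\le\frac12\log\frac{2P_j}{N_j}\le\frac12\log\frac{h_{ij}^2P_j}{T_i}-\frac\epsilon3\log\rho
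\]
for $j\in V(i)$ and large $\rho$. Theorem \ref{thm:main} gives $R^*\in\mathcal C$.

(Converse) The bound $C_{sum}\le\sum_iR_i^*$ is the converse part of \cite[Thm.~1]{CMB19}, which uses only (\ref{eq:noisy1}) and (\ref{eq:noisy2}). In Appendix \ref{app:necessity}, we repeat that argument with its remainder terms and deduce (b).
\end{proof}

If all the $I(i)$ are empty, then (\ref{eq:noisy1}) and (\ref{eq:noisy2}) hold strictly, and (\ref{eq:sumcap}) says that the channel is interference-free. With $\rho=\sqrt P$, we get a $K$-user form of the result of \cite{Car75}.

\begin{corollary}\label{cor:box}
Fix any real numbers $g_{ij}\ne0$ and $\alpha_{ij}$ for $i\ne j$. Let $P_j=P$ and $h_{ij}=g_{ij}P^{(\alpha_{ij}-1)/2}$, so that the INRs are $g_{ij}^2P^{\alpha_{ij}}$. If all $\alpha_{ij}>2$, then the channel is interference-free for all large $P$. If some $\alpha_{ij}<2$, then it fails to be interference-free for all large $P$.
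\end{corollary}

Finally, we ask whether the SNR threshold in Corollary \ref{cor:box} can be chosen independently of the coefficients. It cannot, even when $1\le|g_{ij}|\le2$.

\begin{theorem}\label{thm:uniform}
For each $K\ge3$, there are constants $c_K,C_K>0$ such that the following hold for all $P\ge1$ and $t\ge1$. Consider the channels with $P_j=P$ and $t\le|h_{ij}|\le2t$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] If $t^2P\ge C_KP^{K-1/(K-1)}$, then all of them are interference-free.
\item[(b)] If $t^2P\le c_KP^{\max\{K-1,\,5/2\}}$, then at least one of them is not interference-free.
\end{enumerate}
For $K=3$, both exponents equal $5/2$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:uniform}. For (a), we apply Lemma \ref{lem:coding} to constellations with one alignment relation per receiver. For (b), we add $1$ to some gains of a perfectly aligned channel. This places a copy of another user's signal at the level of the desired signal, and forces the total interference to reveal that signal.
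\end{proof}

\subsection{Relation with existing capacity results}
The upper bound in Theorem \ref{thm:sum}(a) is that of \cite{CMB19}. What is new is that it is attained when the constraints (\ref{eq:mac}) with $|J|\ge2$ fail, and that it is not attained, under the hypotheses of (b), when a constraint with $|J|=1$ fails.

For almost all coefficients and at high SNR, Corollary \ref{cor:delete} carries other known results over to fully connected channels. The reduced channel may satisfy the second set of conditions of \cite[Thms.~2 and 3]{CMB19}, in which case we get the sum capacity. It may also be a union of disjoint 2-user strong interference channels \cite{Sat81,HK81} or a cyclic channel with strong interference \cite{ZY10}, in which case we get the capacity region.

For the symmetric channel, the condition of \cite{SJVJ08} is sharper than Corollary \ref{cor:box} and holds at every SNR. Theorem \ref{thm:uniform}(b) shows that no INR condition of that order holds uniformly over unequal gains.

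Several parts of our proofs come from earlier work.
\begin{itemize}
\item Digits that are polynomials in the gains come from \cite{CJ08,MGMK14}, and signaling on many levels is used in \cite{JV08,SJVJS08,EO09}. To cover all coefficients, we keep the digit set fixed as $\rho$ grows and use many copies of it with random weights. The averaging over the weights is the standard argument for projection theorems \cite{Kau68}.
\item The linear checks follow K\"orner and Marton \cite{KM79}.
\item The variable $w_j$ resembles the dither in \cite{EZ04}. Here it carries part of the message and is decoded by the receivers.
\item Theorem \ref{thm:sum}(b) uses the continuity theorem of Polyanskiy and Wu \cite{PW16}, much as they used it for the 2-user corner points.
\end{itemize}

\section{Examples}
\begin{example}
In Corollary \ref{cor:box}, let $\alpha_{ij}=\alpha$ with $2<\alpha<K$. Then $C_{sum}=\frac K2\log(1+P)$ for large $P$. In an S-HK scheme, a receiver that treats some interferer as noise gets rate $o(1)$. A receiver that decodes all users limits the sum rate to $\frac\alpha2\log P+O(1)$. Hence, S-HK schemes achieve at most a fraction $\alpha/K+o(1)$ of the sum capacity.

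This happens on open sets of channel matrices. Take algebraically independent cross coefficients and fix a large $P$. Each digit in Appendix \ref{app:const} is then the value of a unique integer polynomial, so the alignment relations hold identically in the coefficients. Conditions (i) and (ii) follow there from finitely many strict inequalities. These remain true when the same polynomials are evaluated at nearby coefficients.
\end{example}

\begin{example}
Let $K\ge4$, $P_j=P$, $M(i)=\{i\}$ and $I(i)=\{i+1\}$, with indices modulo $K$. Fix any nonzero coefficients. Let the links in $I(i)$ have INR exponent $\alpha'\in(0,1/3)$, and let all other cross links have INR exponent $\alpha$. With $\theta_i^2=1/2$, both (\ref{eq:noisy1}) and (\ref{eq:noisy2}) reduce to $h_{i,i+1}^2\sigma_{i+1}^2\le1/2$, and the left side is $O(P^{3\alpha'-1})$. By Theorem \ref{thm:sum}, for large $P$,
\[
C_{sum}=\sum_{i=1}^K\frac12\log\Big(1+\frac{P}{1+h_{i,i+1}^2P}\Big)
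\]
if $\alpha>2-\alpha'$, and $C_{sum}$ is strictly smaller if $\alpha<2-\alpha'$. The MAC conditions (\ref{eq:mac}) require $\alpha\ge1+(K-2)(1-\alpha')$.
\end{example}

\section{Conclusions}
For fixed coefficients at high SNR, very strong interference can be removed at no cost in rate under one condition per link, with an arbitrarily small margin in the exponent. This holds for all coefficients when the other cross links are treated as noise, and for almost all coefficients when some are decoded. It gives exact capacity results for fully connected channels on which S-HK schemes are far from optimal. Conditions that are uniform in the gains must be stronger, and we found their exact order for three users with comparable gains. We have not determined the uniform exponent for $K\ge4$, or settled the boundary case $\min\alpha_{ij}=2$ of Corollary \ref{cor:box}.

\appendices
\section{Proof of Lemma \ref{lem:coding}}\label{app:coding}
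Let $x_j\sim\mathcal N(0,P_j)$, with all the $x_j$, $a_j$ and channel noises independent, and put $w_j=x_j-a_j$. Let $R_c=\delta+2K^2$, so that $\lambda=16e^{2KR_c}$. In this appendix, bold letters denote blocks of $m$ i.i.d.\ copies, or functions of such blocks. A set as a subscript denotes the corresponding collection. At receiver $i$,
\begin{equation}
y_i-\sum_{j\in V(i)}h_{ij}w_j=s_i+\sqrt{T_i}\,z, \label{eq:residual}
\end{equation}
where $z\sim\mathcal N(0,1)$ is independent of the variables of the users in $V(i)$. Let $\mathcal S_i$ be the support of $s_i$.

\emph{Step 1: Linear checks.} The values of $h_{ij}a_j$, $j\in V(i)$, generate an additive group $\Gamma_i\subset\mathbb R$ isomorphic to some $\mathbb Z^d$. There is a homomorphism $\Gamma_i\to\mathbb Z$ that is injective on the finite set $\mathcal S_i$. It stays injective on $\mathcal S_i$ after reduction modulo a large prime $q$. Apply it to each of $m$ coordinates, and then apply a uniformly random matrix over $\mathbb Z/q\mathbb Z$ with $\fl{2m/\log q}$ rows. This defines an additive map $\chi_i$ on $\Gamma_i^m$ with at most $e^{2m}$ values. Two distinct elements of $\mathcal S_i^m$ have the same image with probability at most $qe^{-2m}$.

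By (ii), $s_i$ is determined by $s_i+\sqrt{T_i}z$ and $\fl z$. Since $H(\fl z)<1.9$, the observation $\bs_i+\sqrt{T_i}\bz$ gives a list of at most $e^{1.9m}$ elements of $\mathcal S_i^m$ that contains $\bs_i$ with probability tending to one. We can therefore fix $\chi_i$ so that $\bs_i$ is recovered from this observation and $\chi_i(\bs_i)$ with error probability $o(1)$. Define
\[
\bc_j=\big(\chi_i(h_{ij}\ba_j)\big)_{i:\,j\in V(i)},\qquad \bu_j=(\bw_j,\bc_j),\qquad \bo_i=(\by_i,\bu_{V(i)}).
\]
Then $H(\bc_j)\le2Km$. By additivity, $\chi_i(\bs_i)$ is a function of $\bc_{V(i)}$. By (\ref{eq:residual}) and Fano's inequality,
\begin{equation}
H(\bs_i\mid\bo_i)=o(m). \label{eq:sumknown}
\end{equation}

\emph{Step 2: Information about the cloud centers.} Let $\emptyset\ne J\subseteq V(i)$, and put
\[
v=\sum_{j\in J}h_{ij}w_j,\qquad \tilde y=y_i-\sum_{j\in V(i)\setminus J}h_{ij}w_j .
\]
Consider the event that $\tilde y-v$ is within $\sqrt{T_i}$ of $\mathcal S_i$. By (\ref{eq:residual}), its probability exceeds $1/2$.

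Now replace $v$ by an independent copy. This copy is a Gaussian variable with standard deviation at least $\lambda\sqrt{T_i}$, plus an independent variable. Let $\varphi$ be the density of the Gaussian part. Since $\varphi$ is unimodal and the points of $\mathcal S_i$ are $\lambda\sqrt{T_i}$ apart,
\[
\sum_{s\in\mathcal S_i}\varphi(\xi-s)\le2\varphi(0)+\frac1{\lambda\sqrt{T_i}}\le\frac{2}{\lambda\sqrt{T_i}},\qquad\forall\xi\in\mathbb R .
\]
So the event now has probability at most $4/\lambda$. The data processing inequality for divergence gives $I(v;\tilde y)\ge\frac12\log(\lambda/4)-\log2=KR_c$. Since different users are independent,
\begin{equation}
I(\bu_J;\by_i\mid\bu_{V(i)\setminus J})\ge I(\bw_J;\by_i,\bw_{V(i)\setminus J})\ge mKR_c>m|J|R_c . \label{eq:cloud}
\end{equation}

\emph{Step 3: Information about the decoded users.} For nonempty $J\subseteq M(i)$, let $J^c=M(i)\setminus J$ and
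\[
y_{i,J}=\sum_{j\in J}h_{ij}x_j+\sum_{j\in I(i)}h_{ij}x_j+z_i .
\]
The block $\by_{i,J}$ is a function of $(\bo_i,\bs_i,\bx_{J^c})$. By (\ref{eq:sumknown}) and independence, for every $J'\subseteq J$,
\begin{equation}
I(\bu_J,\bx_J;\bo_i\mid\bu_{J'},\bu_{J^c},\bx_{J^c})\ge I(\bx_J;\by_{i,J}\mid\bu_{J'})-o(m). \label{eq:second}
\end{equation}
If $J'=\emptyset$, the mutual information on the right is $mC_i(J)\ge m\sum_{j\in J}R_j$. For any $J'$, it is at least
\[
I(\bx_J;\by_{i,J}\mid\bu_J)\ge m\,I(x_J;y_{i,J}\mid w_J)-2K^2m .
\]
Put $y'=y_{i,J}-\sum_{j\in J}h_{ij}w_j$. This is $\sum_{j\in J}h_{ij}a_j$ plus independent $\mathcal N(0,N_i)$ noise. We have
\[
I(x_J;y_{i,J}\mid w_J)=I(a_J;y'\mid w_J)\ge I(a_J;y')-I(a_J;w_J).
\]
Since $w_j=x_j-a_j$, we get $I(a_J;w_J)\le\sum_{j\in J}\frac12\log(1+\E a_j^2/P_j)$. The density $f$ of $y'$ satisfies $\int f^2=\kappa_{i,J}/\sqrt{4\pi N_i}$. By Jensen's inequality, the differential entropy of $y'$ is at least $-\log\int f^2$, so $I(a_J;y')\ge-\log\kappa_{i,J}-1$. Condition (i) now gives
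\begin{equation}
I(\bx_J;\by_{i,J}\mid\bu_{J'})\ge m\Big(\sum_{j\in J}R_j-R_c\Big). \label{eq:satellite}
\end{equation}

\emph{Step 4: The code.} Fix $\eta>0$ and let $R'_j=(R_j-\eta)^+$. Fix $m$ so that the $o(m)$ terms in (\ref{eq:second}) are less than $m\eta$. Treat each block of $m$ channel uses as one symbol. Transmitter $j$ draws cloud centers i.i.d.\ from the law of $\bu_j$, at rate $\min\{R'_j,R_c\}$ per channel use. For each cloud center, it draws codewords from the conditional law of $\bx_j$ given $\bu_j$, at rate $(R'_j-R_c)^+$. A rate of zero means a single sequence. Averaged over the codebooks, all transmitted symbols are i.i.d.\ with the laws above, so the usual joint typicality analysis applies \cite{EK11}.

Receiver $i$ first decodes the cloud centers of the users in $V(i)$. This succeeds by (\ref{eq:cloud}). It then has the sequence of outputs $\bo_i$, from which it jointly decodes the users in $M(i)$. Consider a wrong candidate. Let $J$ be the set of users whose messages are wrong, and let $J'\subseteq J$ be those among them whose cloud centers are right. Then $R'_j=R_j-\eta$ for $j\in J$, and $R'_j>R_c$ for $j\in J'$. Candidates of this type have total rate
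\[
m\Big(\sum_{j\in J}R_j-|J|\eta-|J'|R_c\Big)
\]
per symbol. By Step 3, this is less than the left side of (\ref{eq:second}), whether or not $J'$ is empty. So the error probability tends to zero.

With probability tending to one, the transmitted codewords have powers at most $(1+\eta)P_j$. Replace the other codewords by zero, and keep all users silent for a fraction $\eta/(1+\eta)$ of the time. This meets the power constraints and achieves $R'/(1+\eta)$. Since $\mathcal C$ is closed, letting $\eta\to0$ gives $R\in\mathcal C$.

\section{Proof of Theorem \ref{thm:main}}\label{app:const}
Write $r_j=R_j/\log\rho$. Since $R_j\le\frac12\log(1+P_j)$, we have $0\le r_j\le|p_j|+1$ for large $\rho$. Choose $D$, depending only on the exponents, so that all the intervals $[b_{ij}+p_j-r_j,\,b_{ij}+p_j]$ lie in one fixed interval of length $D$. Fix $\tau\in(0,1)$ with
\begin{equation}
(3+2D)\tau<\epsilon/2,\qquad 2K(K+2)\tau<\epsilon/2 . \label{eq:tau}
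\end{equation}
Below, the positive constants $c,C$ and the meaning of ``large $\rho$'' depend on the family, $\epsilon$ and $\tau$, but not on $R$.

\emph{Step 1: Digits and levels.} Let $\mathcal E=\{(i,j):j\in V(i)\}$. Put $B_0=\{0,1\}$ and
\begin{align*}
B_{n+1}&=\Big\{\sum_{j=1}^K f_j(\beta_j-\beta'_j):\ \beta_j,\beta'_j\in B_n,\ f_j\in\{0,1\}\cup\{g_e:e\in\mathcal E\}\Big\},\\
L_n&=\tau\mathbb Z+\Big\{\sum_{e\in\mathcal E}m_eb_e:\ m_e\in\{0,\dots,n\}\Big\}.
\end{align*}
Then $B_n\subseteq B_{n+1}\subset\mathbb F$, and $L_n+b_e\subseteq L_{n+1}$ for $e\in\mathcal E$. The set $L_n$ has period $\tau$, with $\nu_n\le(n+1)^{|\mathcal E|}$ points per period. Each element of $B_n$ is the value at $(g_e)$ of an integer polynomial of degree at most $n$, whose coefficients are at most $(2K)^n$ in absolute value. Hence $F_n=\nu_n\log|B_n|$ is at least $\log2$ and is bounded by a polynomial in $n$. It follows that there is an $n$ with
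\[
F_{n+1}\le(1+\tau)F_n .
\]
Fix this $n$, and write $B=B_n$, $B'=B_{n+1}$, $L=L_n$ and $L'=L_{n+1}$. These sets do not depend on $\rho$.

Let $S=\lceil\tau\log\rho/F_n\rceil$. Then $SF_n\ge\tau\log\rho$, and $SF_{n+1}\le\tau(1+2\tau)\log\rho$ for large $\rho$. An interval $U$ of length $\mu$ contains at least $\nu_n(\mu/\tau-1)$ points of $L$ and at most $\nu_{n+1}(\mu/\tau+1)$ points of $L'$. Therefore
\begin{equation}
|B|^{S|L\cap U|}\ge\rho^{\mu-\tau},\qquad |B'|^{S|L'\cap U|}\le\rho^{(\mu+\tau)(1+2\tau)} . \label{eq:count}
\end{equation}
Draw weights $\omega_1,\dots,\omega_S$ independently and uniformly from $[0,1]$. They are common to all users and will be fixed at the end. Define
\[
a_j=\sum_{k=1}^S\omega_k\sum_{\ell\in L\cap[p_j-r_j,\,p_j]}\beta_{jk\ell}\,\rho^{\ell},
\]
where the digits $\beta_{jk\ell}$ are independent and uniform on $B$. Then
\begin{equation}
\E a_j^2/P_j\le C(\log\rho)^2 . \label{eq:amp}
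\end{equation}

We will use the following observation twice. Let $(\zeta_{k\ell})$ be a nonzero array whose entries and levels $\ell$ come from fixed finite sets. Let $\ell^*$ be the highest level with a nonzero entry. For large $\rho$, some $k$ has $|\sum_\ell\zeta_{k\ell}\rho^\ell|\ge c\rho^{\ell^*}$. Conditioning on the other weights shows that
\begin{equation}
\sum_k\omega_k\sum_\ell\zeta_{k\ell}\rho^\ell\quad\text{has a density bounded by }C\rho^{-\ell^*}. \label{eq:density}
\end{equation}

\emph{Step 2: Separation of the interference.} Fix $i$ with $V(i)\ne\emptyset$, and let $\ell_0=\min_{j\in V(i)}(b_{ij}+p_j-r_j)$. Condition (\ref{eq:link}) gives
\begin{equation}
\rho^{\ell_0}\ge c\rho^\epsilon\sqrt{T_i},\qquad |h_{ij}|\sqrt{P_j}\ge\rho^\epsilon\sqrt{T_i}\quad\forall j\in V(i). \label{eq:floor}
\end{equation}
By the definitions of $B'$ and $L'$, the difference of two values of $s_i$ has the form (\ref{eq:density}), with entries in $B'$ and levels in $L'\cap[\ell_0,\ell_0+D]$. By (\ref{eq:count}), the number of such arrays with highest nonzero level $\ell^*$ is at most $\rho^{\ell^*-\ell_0+(3+2D)\tau}$. There are boundedly many choices of $\ell^*$. By (\ref{eq:density}), the probability that some nonzero array has absolute value at most $\rho^{\epsilon/2}\sqrt{T_i}$ is at most
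\[
C\rho^{\epsilon/2}\sqrt{T_i}\;\rho^{-\ell_0+(3+2D)\tau}\le C\rho^{-\epsilon/2+(3+2D)\tau}.
\]
This tends to zero by (\ref{eq:tau}).

\emph{Step 3: Collisions among the decoded users.} Fix $i$ and a nonempty $J\subseteq M(i)$. Write $\sqrt{N_i}=\rho^{\sigma}$ and $e_j=b_{ij}+p_j$. The digit $\beta_{jk\ell}$ is received at level $\ell+b_{ij}$. Take two independent copies of the digits of the users in $J$. Let $\Lambda$ be the highest received level at which they differ, with $\Lambda=-\infty$ if they agree. By (\ref{eq:count}), for every real $\ell$,
\[
\Pr(\Lambda\le\ell)\le\rho^{K\tau-\sum_{j\in J}\min\{r_j,\,(e_j-\ell)^+\}} .
\]
The difference $\sum_{j\in J}h_{ij}(a_j-a'_j)$ has the form (\ref{eq:density}). Its entries are sums $\sum_{j\in J}g_{ij}(\beta_j-\beta'_j)$ with $\beta_j,\beta'_j\in B\subset\mathbb F$. By admissibility, such a sum vanishes only if all its terms vanish. So the highest nonzero level is $\Lambda$. Given digits with $\Lambda>-\infty$, the average over $\omega$ of the exponential in $\kappa_{i,J}$ is therefore at most $\min\{1,C\rho^{\sigma-\Lambda}\}$. We split into the event $\Lambda\le\sigma$ and the boundedly many values $\Lambda>\sigma$, and get
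\[
\E_\omega\kappa_{i,J}\le C\sup_{\ell\ge\sigma}\rho^{K\tau-\Phi(\ell)},\qquad
\Phi(\ell)=\ell-\sigma+\sum_{j\in J}\min\{r_j,(e_j-\ell)^+\}.
\]
Fix $\ell\ge\sigma$ and let $J_\ell=\{j\in J:(e_j-\ell)^+<r_j\}$. If $J_\ell$ is nonempty, then
\[
\ell-\sigma+\sum_{j\in J_\ell}(e_j-\ell)^+\ge\Big(\max_{j\in J_\ell}e_j-\sigma\Big)^+\ge\frac{C_i(J_\ell)-C}{\log\rho}\ge\sum_{j\in J_\ell}r_j-\frac C{\log\rho},
\]
where the last step uses (\ref{eq:R0}). In all cases, $\Phi(\ell)\ge\sum_{j\in J}r_j-C/\log\rho$. Thus $\E_\omega\kappa_{i,J}\le C\rho^{K\tau}\exp(-\sum_{j\in J}R_j)$. By Markov's inequality, with probability at least $1-C\rho^{-\tau}$,
\begin{equation}
\log\kappa_{i,J}+\sum_{j\in J}R_j\le(K+1)\tau\log\rho\qquad\text{for all $i$ and $J$}. \label{eq:collision}
\end{equation}

\emph{Step 4: Conclusion.} For large $\rho$, fix weights that satisfy (\ref{eq:collision}) and avoid the events in Step 2. By (\ref{eq:amp}) and (\ref{eq:collision}), condition (i) holds strictly with $\delta=(K+2)\tau\log\rho$. By (\ref{eq:tau}), the corresponding $\lambda$ is less than $\rho^{\epsilon/2}$ for large $\rho$. Step 2 and (\ref{eq:floor}) then give condition (ii). Lemma \ref{lem:coding} shows that $R\in\mathcal C$.

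\section{Converse part of the proof of Theorem \ref{thm:sum}}\label{app:necessity}
Bold letters now denote vectors of length $n$, and $\hd$ denotes differential entropy. Consider independent inputs $\bx_j$ with $\E\|\bx_j\|^2\le nP_j$. We may subtract their means. Let $\bv_i=\sum_{j\in I(i)}h_{ij}\bx_j+\bz_i$.

\emph{Step 1: The upper bound with remainders.} This step follows \cite{CMB19,Sha08}. Let $\tilde\bx_i=\bx_i+\bn_i$, where $\bn_i$ is white Gaussian noise of variance $\sigma_i^2$ and has correlation coefficient $\theta_i$ with $\bz_i$. The pairs $(\bn_i,\bz_i)$ are independent for different $i$. Then
\begin{equation}
I(\bx_i;\by_i)\le I(\bx_i;\bx_i+\bv_i)\le\hd(\tilde\bx_i)-\hd(\bn_i)+\hd(\bx_i+\bv_i\mid\tilde\bx_i)-\hd(\bv_i\mid\bn_i). \label{eq:genie}
\end{equation}
For i.i.d.\ Gaussian inputs at full power, we have $\E[n_iv_i]=N_i=\E v_i^2$. In that case, $\tilde\bx_i$ is a degraded version of $\bx_i+\bv_i$, and the right side of (\ref{eq:genie}) equals $nR_i^*$.

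We compare general inputs with this case. The third term is at most its Gaussian value, as is seen by subtracting the linear estimate that is optimal for the Gaussian inputs. Put
\[
\Delta_j=\frac n2\log\big(2\pi e(P_j+\sigma_j^2)\big)-\hd(\tilde\bx_j)\ge0 .
\]
By (\ref{eq:noisy2}), $\hd(\bv_i\mid\bn_i)$ is the entropy of $\sum_{j\in I(i)}h_{ij}\tilde\bx_j$ plus independent white Gaussian noise of variance $1-\theta_i^2-\sum_{j\in I(i)}h_{ij}^2\sigma_j^2\ge0$. The entropy power inequality (EPI) and the concavity of the logarithm give
\[
\hd(\bv_i\mid\bn_i)\ge\frac n2\log\big(2\pi e(N_i-\theta_i^2)\big)-\sum_{j\in I(i)}\frac{h_{ij}^2(P_j+\sigma_j^2)}{N_i-\theta_i^2}\,\Delta_j .
\]
Let $W_j$ be the left side of (\ref{eq:noisy1}). Summing (\ref{eq:genie}) over $i$, we get
\begin{equation}
\sum_iI(\bx_i;\by_i)\le n\sum_iR_i^*-\sum_j(1-W_j)\Delta_j . \label{eq:stable}
\end{equation}
With Fano's inequality, this proves the upper bound in (a).

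\emph{Step 2: Codes that attain the bound.} Assume the hypotheses of (b), and take a sequence of reliable codes whose sum rates tend to $\sum_iR_i^*$. Since $W_j<1$, (\ref{eq:stable}) gives $\Delta_j=o(n)$ for all $j$. The vector $\bv_i$ also has the law of $\sum_{j\in I(i)}h_{ij}\tilde\bx_j$ plus independent Gaussian noise. By the EPI and the power constraints,
\begin{equation}
\hd(\bv_i)=\frac n2\log(2\pi eN_i)-o(n). \label{eq:gaussnoise}
\end{equation}
It follows that $I(\bx_i;\bx_i+\bv_i)\le nR_i^*+o(n)$ for each $i$. As the sum of these bounds is attained,
\begin{equation}
I(\bx_i;\by_i)=nR_i^*+o(n),\qquad I(\bx_i;\bx_i+\bv_i)=nR_i^*+o(n). \label{eq:each}
\end{equation}

By (\ref{eq:gaussnoise}) and $\E\|\bv_i\|^2\le nN_i$, the divergence of $\bv_i$ from $\mathcal N(\mathbf 0,N_i\mathbf I)$ is $o(n)$. By Talagrand's inequality \cite[Eq.~(5)]{PW16}, their quadratic Wasserstein distance is $o(\sqrt n)$. Adding an independent vector to both does not increase this distance. We now use \cite[Cor.~4]{PW16}: if two vectors have second moments $O(n)$ and independent standard Gaussian noise is added to each, then the entropies of the results differ by at most $O(\sqrt n)$ times their Wasserstein distance. Hence, for every $\boldsymbol\xi$ independent of $\bv_i$ with $\E\|\boldsymbol\xi\|^2=O(n)$,
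\begin{equation}
\hd(\boldsymbol\xi+\bv_i)=\hd(\boldsymbol\xi+\sqrt{N_i}\,\bz)+o(n), \label{eq:replace}
\end{equation}
where $\bz$ is an independent standard Gaussian vector.

\emph{Step 3: The single-link condition.} Fix $j\in V(i)$ and let $\Psi(u)=\frac1nI(\bx_j;\sqrt u\,\bx_j+\bz)$. By (\ref{eq:gaussnoise})--(\ref{eq:replace}) at receiver $j$, we have $\Psi(1/N_j)=R_j^*+o(1)$. Using the EPI for $u\le1/N_j$ and monotonicity for $u\ge1/N_j$, we get
\[
\Psi(u)\ge\frac12\log\big(1+P_j\min\{u,1/N_j\}\big)-o(1).
\]
Next, give receiver $i$ the signals of all users in $V(i)\setminus\{j\}$. By (\ref{eq:each}),
\[
nR_i^*-o(n)\le\frac n2\log\big(2\pi e(T_i+h_{ij}^2P_j)\big)-\hd(h_{ij}\bx_j+\bv_i).
\]
Since $R_i^*=\frac12\log(T_i/N_i)$, equation (\ref{eq:replace}) turns this into
\[
\Psi(h_{ij}^2/N_i)\le\frac12\log(1+h_{ij}^2P_j/T_i)+o(1).
\]
Therefore $\min\{h_{ij}^2/N_i,\,1/N_j\}\le h_{ij}^2/T_i$. As $h_{ij}\ne0$ and $T_i>N_i$, we conclude that $h_{ij}^2N_j\ge T_i$.

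\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
All constants in this appendix, including those in $O(\cdot)$, depend only on $K$.

\subsection{Achievability}
We apply Lemma \ref{lem:coding} with $M(i)=\{i\}$, $I(i)=\emptyset$ and $R_j=\frac12\log(1+P)$. Then $N_i=1$ and $T_i\le2P$. Independently for each $k\in[K]$, draw $\omega_k=(\omega_{kj})_{j\ne k}$ uniformly from the unit ball of the hyperplane
\[
\Pi_k=\Big\{\omega\in\mathbb R^{[K]\setminus\{k\}}:\ \sum_{j\ne k}h_{kj}\omega_j=0\Big\}.
\]
Let $q=\lceil P^{1/(2K-2)}\rceil$ and
\[
a_j=\frac{\sqrt P}{q}\sum_{k\ne j}\omega_{kj}\beta_{kj},
\]
with independent digits $\beta_{kj}$ uniform on $\{1,\dots,q\}$. Then $|a_j|\le K\sqrt P$.

Every coordinate of the unit normal to $\Pi_k$ has absolute value at least $1/(2\sqrt K)$. So, if a vector $v\ne0$ has a zero coordinate, its projection on $\Pi_k$ has length at least $c\|v\|_\infty$. In that case, $\langle\omega_k,v\rangle$ has a density bounded by $C/\|v\|_\infty$. We also use
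\begin{equation}
\sum_{u\in\mathbb Z^d,\ 0<\|u\|_\infty\le2q}\|u\|_\infty^{-1}\le Cq^{d-1},\qquad 2\le d\le K^2. \label{eq:lattice}
\end{equation}

The digit differences in $a_j-a'_j$ form a vector $u\in\mathbb Z^{K-1}$, and each value of $u$ has probability at most $q^{-(K-1)}$. Each coordinate vector of $\mathbb R^{K-1}$ has a zero coordinate, since $K\ge3$. Hence, for fixed $u\ne0$, the difference $a_j-a'_j$ has a density bounded by $Cq/(\sqrt P\|u\|_\infty)$. By (\ref{eq:lattice}),
\[
\E_\omega\kappa_{j,\{j\}}\le q^{-(K-1)}\big(1+Cq^{K-1}/\sqrt P\big)\le C/\sqrt P .
\]
By Markov's inequality, condition (i) holds for all users with probability at least $3/4$, for a constant $\delta$. The corresponding $\lambda$ is also a constant.

The difference of two values of $s_i$ is
\[
\frac{\sqrt P}{q}\sum_{k=1}^K\ \sum_{j\ne i,k}h_{ij}\omega_{kj}u_{kj},\qquad u_{kj}\in\mathbb Z,\quad|u_{kj}|\le q .
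\]
For $k\ne i$, the vector multiplying $\omega_k$ has a zero in coordinate $i$. For $k=i$, we may subtract the same integer from all the $u_{ij}$, because $\omega_i\in\Pi_i$. So we can make one fixed $u_{ij}$ zero, with the others at most $2q$ in absolute value. This leaves $K(K-2)\ge3$ integer variables. If they are not all zero, the difference has a density bounded by $Cq/(t\sqrt P\|u\|_\infty)$. By (\ref{eq:lattice}), the separation in (ii) fails at some receiver with probability at most
\[
C\lambda q^{K(K-2)}/t .
\]
Now $q^{2K(K-2)}\le CP^{K-1-1/(K-1)}$. If $C_K$ is large, the failure probability is at most $1/4$, and also $t\sqrt P\ge\lambda\sqrt{T_i}$. So some choice of the weights satisfies both (i) and (ii). This proves (a).

\subsection{Converse}
Let $\fl{\boldsymbol\xi}$ denote the coordinatewise integer part of a vector of length $n$. For discrete variables, write $U\to U'$ if $H(U'\mid U)=O(n)$. This relation can be chained a bounded number of times. We use three facts about vectors with finite second moments.
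\begin{itemize}
\item[(F1)] If $\E\|\boldsymbol\xi-\boldsymbol\xi'\|^2=O(n)$, then $H(\fl{\boldsymbol\xi}\mid\fl{\boldsymbol\xi'})=O(n)$. This holds because an integer vector with second moment $O(n)$ has entropy $O(n)$.
\item[(F2)] For independent standard Gaussian $\bz$, we have $I(\boldsymbol\xi;\boldsymbol\xi+\bz)=H(\fl{\boldsymbol\xi})+O(n)$. Indeed, $H(\fl{\boldsymbol\xi}\mid\boldsymbol\xi+\bz)=O(n)$ by (F1), and $I(\boldsymbol\xi;\boldsymbol\xi+\bz\mid\fl{\boldsymbol\xi})\le\frac n2\log2$.
\item[(F3)] $\hd(\boldsymbol\xi)\le H(\fl{\boldsymbol\xi/\sqrt P})+\frac n2\log P$, since the uniform law maximizes entropy on a cube.
\end{itemize}

Suppose that a channel in the given class is interference-free. Take reliable codes with all rates tending to $\frac12\log(1+P)$, and take $n$ so large that the $o(n)$ terms from the rates and from Fano's inequality are at most $n$. Here we write $\bs_i=\sum_{j\ne i}h_{ij}\bx_j$ for the total interference. By (F2) and (F3),
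\[
\frac n2\log P-O(n)\le I(\bx_i;\by_i)=\hd(\by_i)-\hd(\bs_i+\bz_i)\le H(\fl{\by_i/\sqrt P})+\frac n2\log P-H(\fl{\bs_i})+O(n).
\]
By (F1), we may replace $\by_i$ by $\bs_i$ on the right. Thus $H(\fl{\bs_i})\le H(\fl{\bs_i/\sqrt P})+O(n)$. Also, $\fl{\bs_i}\to\fl{\bs_i/\sqrt P}$ by (F1), and $\E\|\bs_i/\sqrt P\|^2=O(nt^2)$. Therefore
\begin{equation}
\fl{\bs_i/\sqrt P}\to\fl{\bs_i},\qquad H(\fl{\bs_i})\le n\log t+O(n). \label{eq:coarse}
\end{equation}
By (F2) and Fano's inequality, $H(\fl{\bx_j})\ge I(\bx_j;\by_j)-O(n)\ge H(\bx_j)-O(n)$. Hence
\begin{equation}
\fl{\bx_j}\to\bx_j,\qquad H(\bx_j)\ge\frac n2\log P-O(n). \label{eq:word}
\end{equation}

\emph{The exponent $K-1$.} Let all cross gains equal $t$, except that $h_{i,i+1}=t+1$ for $2\le i\le K-1$. For these $i$,
\[
\bs_i=\bs_1+t(\bx_1-\bx_i)+\bx_{i+1}.
\]
Put $U_i=(\fl{\bs_1},\bx_1,\bx_i)$. Since $\bx_{i+1}$ has power at most $P$, (F1) gives $U_i\to\fl{\bs_i/\sqrt P}$. By (\ref{eq:coarse}), $U_i\to\fl{\bs_i}$. The same identity and (F1) then give $U_i\to\fl{\bx_{i+1}}$, and (\ref{eq:word}) gives $U_i\to\bx_{i+1}$. By induction,
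\[
(\fl{\bs_1},\bx_1,\bx_2)\to(\bx_3,\dots,\bx_K).
\]
The inputs are independent, so
\[
(K-2)\frac n2\log P\le H(\fl{\bs_1})+O(n)\le n\log t+O(n).
\]
Thus, this channel is interference-free only if $t^2P\ge cP^{K-1}$.

\emph{The exponent $5/2$ for $K=3$.} Take the channel with
\[
\bs_1=t(\bx_2+\bx_3),\qquad\bs_2=t(\bx_1+\bx_3),\qquad\bs_3=t\bx_1-(t+1)\bx_2=\bs_2-\bs_1-\bx_2 .
\]
Put $U=(\fl{\bs_1},\fl{\bs_2})$. As above, $U\to\fl{\bs_3/\sqrt P}\to\fl{\bs_3}$, and hence $U\to\fl{\bx_2}\to\bx_2$. We have $\bx_3=\bs_1/t-\bx_2$ and $\bx_1=\bs_2/t-\bx_3$ with $t\ge1$. So (F1) and (\ref{eq:word}) give $U\to(\bx_1,\bx_2,\bx_3)$. Therefore
\[
\frac{3n}2\log P\le H(U)+O(n)\le2n\log t+O(n),
\]
and this channel is interference-free only if $t^2P\ge cP^{5/2}$.

Since $K-1>5/2$ for $K\ge4$, these two channels prove (b) with any $c_K<c$.

\end{document}
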